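# Angular resolution of Hölder Gaussian textures: lattice directions, Diophantine approximation, and estimation of the topothesy

Claude

*Autonomous unpublished manuscript*

**Abstract** The asymptotic topothesy of a Hölder Gaussian field describes how its high frequencies are shared among directions. On images, it is estimated from increments taken along directions of the pixel lattice. We ask in which directions it can be recovered best, and find that lattice directions are the worst. We consider planar fields with a constant Hurst function $H$ and a topothesy of Hölder order $s<1/2$, whose spectral density is homogeneous up to a relative error $O(1/|w|)$. For one image of $N\times N$ point samples, we determine the minimax risk uniformly over directions, up to a factor $N^{\varepsilon}$ (and up to the constant in a cut-off when $H=1/2$). The risk is of order $N^{-s}$ when the slope is rational. It is $N^{-s(4H+4)/(2s+4H+3)+o(1)}$, hence polynomially smaller, in almost every direction. For every irrational slope, we compute its lower and upper exponents from the irrationality exponent of the slope. Finally, we show that this gain is specific to the plane: in higher dimensions, no direction admits a rate better than $N^{-s}$.

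**Keywords** anisotropy · fractional Brownian field · topothesy · aliasing · Diophantine approximation · minimax risk

## 1 Introduction

Rough textures are often modelled by Gaussian fields whose spectral density behaves at high frequencies like
$$\tau(\arg w)\,|w|^{-2H-2}.$$
The index $H\in(0,1)$ sets the roughness, and the function $\tau$ sets the anisotropy. When the density has exactly this form, the field is an anisotropic fractional Brownian field (AFBF) of Bonami and Estrade (2003), with a constant Hurst function. For more general fields, Richard (2017) called $\tau$ the asymptotic topothesy and proposed to estimate it in two steps. Quadratic variations along lattice vectors first estimate a convolution of $\tau$ with $|\cos|^{2H}$. This convolution is then inverted.

The first step only reaches directions of rational slope, whereas the output is a function of all directions. This raises a simple question: *is the topothesy equally accessible in every direction?* One may expect the directions of the lattice to be favoured. One may also expect a uniform limit, since the Fourier grid of an $N\times N$ image separates directions which are about $1/N$ apart. For a topothesy of Hölder order $s$, this suggests that the error cannot be less than $N^{-s}$. We show that both expectations fail when $s<1/2$.

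The limit theorems of Istas and Lang (1997), Biermé and Richard (2008) and Richard (2016) concern finitely many filters and directions. The inversion methods of Richard (2017) and Escande and Richard (2024) are evaluated numerically, and we know of no published minimax rate for the topothesy in a given direction. Aliasing is known to persist under infill asymptotics (Stein, 1995), and rational slopes play a special role in the simulation method of Biermé et al. (2015). The closest analogue of our result belongs to another problem: Johnstone and Raimondo (2004) related minimax rates in boxcar deconvolution to rational approximations of the width of the kernel. Diophantine conditions also occur in the resolution analysis of discrete tomography by Katsevich (2022). In our setting, the arithmetic is that of the point where the function is estimated.

We show that the risk in a direction $\theta$ is governed by the sum of two terms,
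$$N^{-s(4H+4)/(2s+4H+3)}\qquad\text{and}\qquad\max_{k\in\mathbb Z^2\setminus\{0\}}\frac{(N|k|)^{-s}}{\big(1+N\operatorname{dist}(k,\mathbb R e^{i\theta})\big)^{2H+2}},$$
with a modification of the second one when $H=1/2$. The first term is due to the randomness of the image, and is smaller than $N^{-s}$. The second is due to a lack of identifiability. Each short lattice vector is flanked by two angular gaps containing no lag of the image, and the variogram can be changed there without changing the law of the data.

The main difficulty is the upper bound. The errors of an empirical variogram are strongly correlated. Differencing removes the correlation, but it mixes distinct directions. We undo this mixing by using the homogeneity of the variogram under rational dilations.

Section 2 states the result, Section 3 constructs the estimator, and Section 4 deals with lower bounds and higher dimensions. Proofs are gathered in Appendix A.

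## 2 Theoretical Framework

### 2.1 Fields and Images

Directions are elements of $\mathbb R/\pi\mathbb Z$, and $|\theta-\phi|$ is their distance in this space. For a function of the direction, we set
$$\|\tau\|_s=\sup|\tau|+\sup_{\theta\ne\phi}\frac{|\tau(\theta)-\tau(\phi)|}{|\theta-\phi|^s}.$$
Let $Z$ be a centred Gaussian field on $\mathbb R^2$ with stationary increments, such that $Z(0)=0$ and
$$\tfrac12\,\mathbb E\big(Z(y+x)-Z(y)\big)^2=\int_{\mathbb R^2}(1-\cos\langle x,w\rangle)f(w)\,dw .$$

**Definition 1** Let $H\in(0,1)$, $s\in(0,1/2)$ and $B>1$. The class $\mathcal F$ consists of the even densities $f\ge0$ for which there is a function $\tau\ge1/B$, with $\|\tau\|_s\le B$, such that
$$\big|\,|w|^{2H+2}f(w)-\tau(\arg w)\big|\le\frac{B}{1+|w|},\qquad w\neq0.\tag{1}$$

The function $\tau$ is the asymptotic topothesy of the field. The class contains the AFBF with such topothesies and, for $B$ large enough, densities like $\tau(\arg w)(1+|w|^2)^{-H-1}$.

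The image consists of the values $Z(m/N)$, for $m\in\{0,\dots,N\}^2$. The minimax risk in direction $\theta$ is
$$R_N(\theta)=\inf_{\hat\tau}\ \sup_{f\in\mathcal F}\ \big(\mathbb E_f(\hat\tau-\tau(\theta))^2\big)^{1/2},$$
where $\hat\tau$ ranges over measurable functions of the image. The index $H$ is known, except in Section 3.4.

Throughout, we write
$$a=2H+1,\quad\sigma=2H+2,\quad b=s+a,\quad\nu=\frac{1-2s}{2s+4H+3},\quad L=N^{\nu},\quad h=\frac1{NL}.$$
Thus $0<\nu<1/3$, and
$$h^{2b+1}=N^{-4H-4},\qquad N^{-1/2}\le h^s=N^{-s(1+\nu)}.\tag{2}$$
Constants $c,C$ may depend on $H,s,B$ and, in upper bounds, on $\varepsilon$. They never depend on $N$ or $\theta$.

### 2.2 Risk in a Direction

For $k\in\mathbb Z^2\setminus\{0\}$, let $\delta_k(\theta)=|k|\,|\sin(\theta-\arg k)|$ be the distance from $k$ to the line of direction $\theta$. Define
$$A_N(\theta)=\max_k\frac{(N|k|)^{-s}}{(1+N\delta_k(\theta))^{\sigma}},\qquad A_N^{\kappa}(\theta)=\max\{(N|k|)^{-s}:\ \delta_k(\theta)\le\kappa/N\}.$$

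**Theorem 1** *Let $0<s<1/2$ and $\varepsilon>0$. For all $N\geq 1$ and all $\theta$, the following bounds hold.*

*(i) If $H\neq1/2$, then*
$$c\,\big(h^s+A_N(\theta)\big)\le R_N(\theta)\le C\,\big(N^{\varepsilon}h^s+A_N(\theta)\big).$$

*(ii) If $H=1/2$, then, for an absolute constant $\kappa$,*
$$c\,\big(h^s+A_N^{1/8}(\theta)\big)\le R_N(\theta)\le C\,\big(N^{\varepsilon}h^s+A_N^{\kappa}(\theta)\big).$$

*The lower bounds remain valid when $\mathcal F$ is restricted to AFBF.*

The two bounds in (i) agree up to constants whenever $A_N(\theta)\ge N^\varepsilon h^s$. The case $H=1/2$ is special because the inverse of the convolution is then a differential operator. A gap has no effect at a distance in that case.

### 2.3 Dependence on the Slope

If $\tan\theta$ is irrational, its irrationality exponent $\mu\in[2,\infty]$ is the supremum of the numbers $\mu'$ such that $\delta_k(\theta)\le|k|^{1-\mu'}$ for infinitely many $k$.

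**Corollary 1** *Let $H\in(0,1)$ and $0<s<1/2$. If $\theta$ is the direction of a lattice vector, then $R_N(\theta)\asymp N^{-s}$, with constants depending on that vector. Otherwise,*
$$\liminf_{N\to\infty}\frac{-\log R_N(\theta)}{\log N}=s\Big(1+\min\Big\{\nu,\frac1{\mu-1}\Big\}\Big),\qquad\limsup_{N\to\infty}\frac{-\log R_N(\theta)}{\log N}=s(1+\nu).$$

Hence $R_N(\theta)=N^{-s(1+\nu)+o(1)}$ if and only if the slope is irrational and $\mu\le1+1/\nu$. Almost every slope has $\mu=2$, and so does every algebraic irrational slope, by Roth's theorem. For example, the topothesy is estimated polynomially faster at $30^\circ$ than at $0^\circ$ or $45^\circ$.

By the Jarník–Besicovitch theorem, $\{\mu>t\}$ has Hausdorff dimension $2/t$ for $t\ge2$ (see Bugeaud, 2004). The directions where the best exponent is not attained thus form a set of dimension
$$\frac{2\nu}{1+\nu}=\frac{1-2s}{2H+2}.$$
At a fixed image size, the gaps are narrow enough for the gain to survive integration.

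**Corollary 2** *For $0<s<1/2$, there is an estimator of the whole topothesy such that $\sup_{\mathcal F}\mathbb E\|\hat\tau-\tau\|_{L^2}^2\le CN^{\varepsilon}h^{2s}$ for every $\varepsilon>0$.*

The same bound follows for the anisotropy index, that is, the $L^2$ distance from $\tau$ to its mean.

## 3 Estimation Method

### 3.1 Variogram and Topothesy

For a function $\tau$ of any sign, integration in polar coordinates gives
$$V_\tau(x):=\int(1-\cos\langle x,w\rangle)\,\tau(\arg w)|w|^{-\sigma}dw=|x|^{2H}\beta(\arg x^\perp),\tag{3}$$
where $x^\perp$ is $x$ rotated by a quarter turn, and
$$\beta(\phi)=c_H\int_0^\pi|\sin(\phi-\theta)|^{2H}\tau(\theta)\,d\theta,\qquad c_H>0.$$
The map $\tau\mapsto\beta$ is a cosine transform, whose inversion is classical (see Koldobsky, 2005). We use the following form of it.

**Lemma 1** *We have $\tau=\mathcal L\beta$, where $\mathcal L$ multiplies the Fourier coefficient of $e^{2im\phi}$ by a nonzero constant times $\Gamma(|m|+H+1)/\Gamma(|m|-H)$. Moreover:*

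*(i) If $\|\tau\|_s\le1$, then on any arc $I$ of length at most $1$, $\beta$ is within $C|I|^b$ of a polynomial of degree at most $3$.*

*(ii) If $\|\tau\|_s\le1$ and $0<\ell\le1$, then*
$$|\tau(\theta)|\le C\ell^s+C\int(\ell+|\theta-\phi|)^{-\sigma}|\beta(\phi)|\,d\phi .$$

*(iii) If $H\ne1/2$ and $u$ is smooth and vanishes near $\theta$, then*
$$\mathcal Lu(\theta)=c'\int|\sin(\theta-\phi)|^{-\sigma}u(\phi)\,d\phi,\qquad c'\neq0.$$
*If $H=1/2$, then $\mathcal Lu$ is a nonzero multiple of $u''+u$.*

### 3.2 Inverse Problem

Let $\Delta^{\mathbf i}$ be the forward difference of multi-index $\mathbf i$ on $\mathbb Z^2$. We consider the vector
$$\mathcal M\tau=\big(\Delta^{\mathbf i}V_\tau(x)\big)_{|\mathbf i|=4,\ x\in\mathbb Z^2,\ |x|\le N/8},$$
with Euclidean norm $|\mathcal M\tau|$. Up to sign, its entries are covariances between second differences of an AFBF. Each entry involves the values of $\beta$ in several directions. The first proposition separates these values.

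**Proposition 1** *Let $0<\varepsilon<1/2-s$, and let $N$ be large. Assume that $\|\tau\|_s\le1$ and $|\mathcal M\tau|\le1/N$. There exist a radius $X\in[c_0N,N]$, where $c_0$ is an absolute constant, and a function $\tau_0$ such that*
$$\|\tau_0\|_s\le C,\qquad\sup|\tau_0|\le CN^{\varepsilon-1/2},$$
*and such that $g=\mathcal L^{-1}(\tau-\tau_0)$ satisfies*
$$\sum_{x\in\mathbb Z^2,\ X\le|x|\le2X}g(\arg x)^2\le CN^{2\varepsilon-2-4H}.\tag{4}$$

What remains is a sampling problem on lattice directions. Let $\rho_N(\theta)$ denote the bracket in the upper bound of Theorem 1.

**Proposition 2** *For $N$ large and every real function $\tau$ with $\|\tau\|_s<\infty$,*
$$|\tau(\theta)|\le C\rho_N(\theta)\,\big(\|\tau\|_s+N|\mathcal M\tau|\big).$$

### 3.3 The Estimator

Let $Y[m]=N^HZ(m/N)$. Split each multi-index as $\mathbf i=\mathbf i'+\mathbf i''$, with $|\mathbf i'|=|\mathbf i''|=2$, and set
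$$\widehat{\mathcal M}_{\mathbf i,x}=-\frac1n\sum_{m}\Delta^{\mathbf i'}Y[m+x+\mathbf i'']\ \Delta^{\mathbf i''}Y[m].$$
The sum runs over the $n\asymp N^2$ lattice points of $[N/4,3N/4]^2$. Let $\lambda^*$ minimize the convex criterion
$$\sup_{\|\tau\|_s\le1}\big|\tau(\theta)-\langle\lambda,\mathcal M\tau\rangle\big|+\frac{|\lambda|}N,\tag{5}$$
and define $\hat\tau(\theta)=\langle\lambda^*,\widehat{\mathcal M}\rangle$. This way of passing from a stability inequality to a linear estimator comes from optimal recovery (Donoho, 1994).

**Proposition 3** *For $N$ large, the root mean square error of $\hat\tau(\theta)$ is at most $C\rho_N(\theta)$, uniformly over $\mathcal F$.*

This gives the upper bounds of Theorem 1. Bounded values of $N$ are covered by increasing $C$.

### 3.4 Unknown Hölder Index

**Proposition 4** *Let $\mathcal H$ be a compact subinterval of $(0,1)$. There is an estimator which does not use $H$ and whose root mean square error over $\mathcal F$ is at most $CN^\varepsilon(h^s+A_N(\theta))$, for every $H\in\mathcal H$ and $\varepsilon>0$.*

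In particular, the exponents of Corollary 1 are attained without knowing $H$.

## 4 Invisible Anisotropy

We first describe perturbations which leave no trace on the image. In this section, an AFBF is called admissible if its Hurst function is the constant $H$ and its topothesy satisfies $\tau\ge1/B$ and $\|\tau\|_s\le B$.

**Proposition 5** *For every $N,\theta$ and $k$, there are two admissible AFBF whose images have the same law and whose topothesies differ at $\theta$ by at least*
$$c\,(N|k|)^{-s}(1+N\delta_k(\theta))^{-\sigma}.$$
*When $H=1/2$, this is asserted only for $\delta_k(\theta)\le1/(8N)$.*

This part of the risk therefore remains even if infinitely many independent images are observed. The other part is statistical.

**Proposition 6** *For every $N$ and $\theta$, the minimax risk over admissible AFBF is at least $ch^s$.*

These two propositions give the lower bounds of Theorem 1.

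In dimension $d\ge3$, an AFBF has density $\tau(w/|w|)|w|^{-2H-d}$, where $\tau$ is even on the unit sphere. The gaps are now bands around great spheres. The hyperplane orthogonal to any direction crosses one of the widest bands, with the following consequence.

**Theorem 2** *Let $d\ge3$, $H\in(0,1)$, $0<s\le1$ and $B>1$. There is $c>0$ such that, for every $N$ and every unit vector $\theta$, two admissible AFBF have the same law on $\{0,\dots,N\}^d/N$, while their topothesies differ at $\theta$ by at least $cN^{-s}$.*

## 5 Discussion

For a rough topothesy, a planar image has an angular resolution $h=N^{-1-\nu}$ in most directions, which is finer than that of its Fourier grid. The resolution falls to $1/(N|k|)$ along a short lattice vector $k$. Unless $H=1/2$, this loss spreads to neighbouring directions with the power $2H+2$. The directions of the shortest increments are thus those where the topothesy is least well determined.

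The finer resolution comes from frequencies beyond the Nyquist limit, which point sampling folds into the image. Our results do not cover a sensor which attenuates these frequencies. They do not cover $s\ge1/2$, a non-constant Hurst function, or a slower convergence than (1) either.

We do not know whether the factor $N^\varepsilon$ can be removed. It enters at a single place, where arbitrary dilations are approximated by products of rational ones. The estimator also depends on $s$, and we have not studied the cost of minimizing (5).

## A Proofs

We often use two elementary facts. First, $\delta_k$ is $|k|$-Lipschitz in the direction. Second, if $k,k'$ are non-parallel lattice vectors, then
$$1\le|\det(k,k')|\le|k|\,\delta_{k'}(\theta)+|k'|\,\delta_k(\theta).\tag{6}$$

***Proof (Lemma 1)*** For $\operatorname{Re}z>-1/2$, the classical beta integral gives
$$\frac1{\Gamma(z+\frac12)}\int_0^\pi(\sin\phi)^{2z}e^{-2im\phi}d\phi=\mu_z(m):=\frac{\sqrt\pi\,\Gamma(|m|-z)}{\Gamma(-z)\,\Gamma(|m|+z+1)}.$$
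The function $\mu_z(m)$ is entire in $z$, and grows polynomially in $m$, locally uniformly in $z$. The product $\mu_H(m)\mu_{-H-1}(m)$ is a nonzero constant. So $\mathcal L$ has a multiplier proportional to $\mu_{-H-1}$.

Let $u$ be smooth and vanish near $\theta$. By analytic continuation, for every $z$, the multiplier $\mu_z$ acts on $u$ at $\theta$ through the kernel $|\sin|^{2z}/\Gamma(z+\frac12)$. The number $1/\Gamma(-H-\frac12)$ vanishes only for $H=1/2$. In that case, the multiplier is proportional to $m^2-\frac14$. This proves (iii).

By Stirling's formula, the multipliers of $\mathcal L^{\pm1}$ have $i$-th derivatives $O(|m|^{\pm a-i})$ for $|m|\geq1$. Let $\tau^{[j]}$ and $\beta^{[j]}$, $j\ge0$, be smooth dyadic Fourier blocks of $\tau$ and $\beta$. Summation by parts gives the usual bounds
$$\sup|\tau^{[j]}|\le C2^{-js},\qquad\sup|\partial^i\beta^{[j]}|\le C2^{j(i-b)}\quad(i\le4),$$
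and $\tau^{[j]}=K_j*\beta$, with $|K_j(\phi)|\le C2^{j\sigma}(1+2^j|\phi|)^{-5}$.

For (i), take the cubic Taylor polynomial of the sum of the $\beta^{[j]}$ with $2^j\le1/|I|$, and use $0<b<4$. For (ii), the blocks with $2^j>1/\ell$ contribute at most $C\ell^s$, while $\sum_{2^j\le1/\ell}|K_j(\phi)|\le C(\ell+|\phi|)^{-\sigma}$. ∎

***Proof (Proposition 1)*** Write $V=V_\tau$ and $e_N=N^{\varepsilon-1}$, and let $B_R$ be the centred disc of radius $R$. We use two standard inequalities for smooth functions $W$ (Brenner and Scott, 2008, Chapter 4).

- On a disc of radius $R$, there is a cubic polynomial $P$ with $\|\nabla^j(W-P)\|_{L^2}\le CR^{4-j}\|\nabla^4W\|_{L^2}$ for $j\le4$.
- If $W$ vanishes on the regular $4\times4$ grid of a square of side $3m$, then $\|W\|_{L^2}\le Cm^4\|\nabla^4W\|_{L^2}$ on that square.

*Step 1: a smooth interpolant.* For $p\in\mathbb Z^2$, let $P_p$ be the bicubic polynomial interpolating $V$ on $p+\{0,1,2,3\}^2$. Let $\chi$ be smooth, supported in $(-1,1)^2$, with $\sum_p\chi(\cdot-p)=1$. Let $U$ be the even part of $\sum_p\chi(\cdot-p)P_p$. Since $V$ is even, $U=V$ on $\mathbb Z^2$.

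On a unit square, $\nabla^4U$ depends linearly on the values of $V$ in a lattice block of bounded size. It vanishes when these are the values of a cubic polynomial, that is, when all fourth differences in the block vanish. It is therefore bounded by a constant times these differences. Hence
$$\|\nabla^4U\|_{L^2(B_{N/10})}\le C/N.\tag{7}$$
We also have the crude bound $|U|+|\nabla U|\le CN^2$ on $B_N$.

*Step 2: the interpolant is almost homogeneous.* Set $D_tU(x)=e^{-2Ht}U(e^tx)$ and $R=e^{-3}N/30$. We claim that
$$\|D_tU-U\|_{L^2(B_R)}\le Ce_N,\qquad|t|\le2.\tag{8}$$
Let $M=\lceil N^{\varepsilon/5}\rceil$ and $t_m=\log(1+1/m)$. By homogeneity of $V$, the function $D_{t_m}U-U$ vanishes on $m\mathbb Z^2$. Covering $B_{N/30}$ by squares of side $3m$ and using (7), we get
$$\|D_{t_m}U-U\|_{L^2(B_{N/30})}\le CM^4/N,\qquad M\le m\le2M.\tag{9}$$
We now write $t$ as a short sum of the numbers $\pm t_m$. We use iterated differences, as in van der Corput's method. Fix $J=\lceil25/\varepsilon\rceil$ and set
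$$\eta_j=\sum_{i=0}^j(-1)^i\binom ji t_{M+i},\qquad0\le j\le J.$$
Since $t_m=\int_0^1(m+u)^{-1}du$, the mean value theorem for differences gives $\eta_j\asymp M^{-j-1}$. Successive divisions then give
$$|t|=\sum_{j=0}^Jn_j\eta_j+t',\qquad n_j\in\mathbb N,\quad n_j\le CM,\quad0\le t'\le CN^{-5}.$$
Thus $t$ is a sum of at most $CM$ terms $\pm t_m$ and of one term $\pm t'$. If we expand the $\eta_j$ one after another, all partial sums lie in $[-3,3]$, because $2^J/M\le1$ for large $N$.

For $|p|\le3$, the operator $D_p$ is bounded from $L^2(B_{N/30})$ to $L^2(B_R)$. We telescope $D_tU-U$ along the partial sums. By (9), the terms $\pm t_m$ contribute at most $CM^5/N\le Ce_N$. By the crude bound, the last term contributes at most $CN^4t'\le C/N$. This proves (8).

*Step 3: lower derivatives.* Let $1\le X\le R/8$. On $B_{8X}$, approximate $U$ by a cubic polynomial $P$ as above. We may take $P$ even. By (7) and (8),
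$$\|(D_{-1}-1)P\|_{L^2(B_{8X})}\le CX^4e_N.$$
On homogeneous polynomials of degrees $0$ and $2$, the operator $D_{-1}-1$ multiplies by the nonzero numbers $e^{2H}-1$ and $e^{2H-2}-1$. Scaling and equivalence of norms therefore bound $P$ and its derivatives. We obtain
$$\|\nabla^jU\|_{L^2(B_{8X})}\le CX^{4-j}e_N,\qquad0\le j\le4.\tag{10}$$

*Step 4: radial averages.* For $X=1,2,4,\dots$ not exceeding $R/8$, define the even homogeneous function
$$W_X(x)=\int_0^1D_{t+\log(X/|x|)}U(x)\,dt=:|x|^{2H}\beta_X(\arg x^\perp).$$
On the annulus $\mathcal A_X=\{X/2\le|x|\le4X\}$, we have $|W_X-U|\le\int_{-2}^2|D_tU-U|\,dt$. Hence (8) gives
$$\|W_X-U\|_{L^2(\mathcal A_X)}\le Ce_N.\tag{11}$$
Let $\|\cdot\|_{(4)}$ be the Sobolev norm of order $4$ on the circle. In polar coordinates, (10) and then (11), used on two overlapping annuli, give
$$\|\beta_X\|_{(4)}\le CX^{4-a}e_N,\qquad\|\beta_{2X}-\beta_X\|_{L^2}\le CX^{-a}e_N.\tag{12}$$
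For $r\in\{0,s\}$, we have $a+r<7/2$. So the Cauchy–Schwarz inequality gives, for any smooth $u$,
$$\sum_m(1+|m|)^{a+r}|\hat u(m)|\le CX^{a+r+1/2}\big(\|u\|_{L^2}+X^{-4}\|u\|_{(4)}\big).$$
Apply this to $\beta_1$ and to the differences $\beta_{2X}-\beta_X$, and sum. From now on, $X$ is the largest of the dyadic radii, and $\tau_0=\mathcal L\beta_X$. We obtain
$$\sum_m(1+|m|)^r|\hat\tau_0(m)|\le CN^{r+1/2}e_N.$$
As $\varepsilon+s<1/2$, this gives both bounds on $\tau_0$.

Finally, (7) and (12) yield $\|\nabla^4(U-W_X)\|_{L^2(\mathcal A_X)}\le Ce_N$. Combine this with (11) and with the Sobolev embedding on unit squares centred at lattice points. It follows that
$$\sum_{x\in\mathbb Z^2,\ X\le|x|\le2X}(V-W_X)(x)^2\le Ce_N^2 .$$
Since $(V-W_X)(x)=|x|^{2H}g(\arg x^\perp)$ and the lattice is invariant under a quarter turn, this is (4). ∎

***Proof (Proposition 2)*** We may assume that $\varepsilon<1/2-s$ and, by homogeneity, that $\|\tau\|_s+N|\mathcal M\tau|\le1$. Take $X,\tau_0,g$ from Proposition 1. By (2), $\sup|\tau_0|\le CN^\varepsilon h^s$. It remains to bound $\tilde\tau(\theta)$, where $\tilde\tau=\tau-\tau_0=\mathcal Lg$ and $\|\tilde\tau\|_s\le C$.

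*Step 1: counting lattice directions.* Call an arc of length $\ell\le1$ *rich* if it contains $\arg x$ for at least $X^2\ell/8$ lattice points $x$ with $X\le|x|\le2X$. We claim that, if the arc of centre $\phi$ is not rich, then some $k\ne0$ satisfies
$$|k|\le48/(X\ell),\qquad\delta_k(\phi)\le32/X.\tag{13}$$
Use coordinates $(y,z)$ along and across the direction $\phi$. The sector contains the rectangle $\{X\le y\le3X/2,\ |z|\le X\ell/2\}$. The map $(y,z)\mapsto(2y/X,z/(X\ell))$ sends it to a unit square, and sends $\mathbb Z^2$ to a lattice of covolume $v=2/(X^2\ell)$. This lattice has a reduced basis with $|u_1|\le|u_2|$ and $|u_1||u_2|\le2v$.

If $|u_2|\le1/8$, the lattice cells meeting the central square of side $1/2$ lie in the unit square. There are at least $1/(4v)$ of them, so the arc is rich. Otherwise $|u_1|\le16v$, and the preimage of $u_1$ satisfies (13).

*Step 2: a pointwise bound on $g$.* Let $h\le\ell\le1/7$. Divide $[\phi,\phi+7\ell]$ into seven equal arcs, and keep the first, third, fifth and seventh.

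Suppose these four arcs are rich. By (4) and (2), each contains a point where
$$g^2\le CN^{2\varepsilon-4-4H}/\ell\le CN^{2\varepsilon}h^{2b}.$$
The four points are $\ell$-separated. Lemma 1(i) and Lagrange interpolation give
$$|g(\phi)|\le C(\ell^b+N^\varepsilon h^b).\tag{14}$$
If one of the arcs is not rich, (13) provides a vector $k$, which we may take primitive, such that
$$|k|\le C_1/(N\ell),\qquad\delta_k(\phi)\le C_1/N.\tag{15}$$
Here $C_1\geq1$ is an absolute constant.

Let $\mathcal K$ be the set of primitive vectors of length at most $C_1L$, up to sign. Let $S_k=\{\phi:\delta_k(\phi)\le C_1/N\}$, an arc of length at most $C/(N|k|)$.

If $\phi$ lies in no $S_k$ with $k\in\mathcal K$, then (15) is impossible for $\ell=h$. Otherwise, take the shortest $k\in\mathcal K$ with $\phi\in S_k$. Then (15) is impossible for $\ell=2C_1/(N|k|)\ge h$, since it would provide a shorter one. In both cases (14) applies, so
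$$|g|\le CN^\varepsilon h^b+C\sum_{k\in\mathcal K}(N|k|)^{-b}\mathbf 1_{S_k}.\tag{16}$$

*Step 3: inversion.* Let $k_0$ minimize $\delta_k(\theta)$ over $\mathcal K$. By (6), every other $k\in\mathcal K$ has $\delta_k(\theta)\ge1/(2C_1L)$. Set $\kappa=2C_1$, and call $k$ *near* if $\delta_k(\theta)\le\kappa/N$. For large $N$, only $k_0$ can be near. Let
$$\ell_0=\max\{h,1/(N|k_0|)\}\ \text{ if $k_0$ is near},\qquad\ell_0=h\ \text{ otherwise}.$$
Then $\ell_0^s\le h^s+A_N^\kappa(\theta)$, and $A_N^\kappa\le CA_N$.

Insert (16) into Lemma 1(ii), with $\ell=\ell_0$. The kernel has integral at most $C\ell_0^{-a}$. So the first term of (16) contributes at most $CN^\varepsilon h^s$, and a near vector contributes at most $C\ell_0^s$.

If $k$ is not near, then $|\theta-\phi|\ge\delta_k(\theta)/(2|k|)$ on $S_k$. As $b+1=s+\sigma$, its contribution is at most
$$C(N|k|)^{-b-1}\big(|k|/\delta_k(\theta)\big)^\sigma=C(N|k|)^{-s}(N\delta_k(\theta))^{-\sigma}.$$
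For $k_0$, this is at most $CA_N(\theta)$. The sum over the other vectors is at most
$$CL^2N^{-s}(L/N)^\sigma=Ch^sL^{2+s+\sigma}N^{-\sigma}\le Ch^s,$$
because $\nu<1/3$ and $\sigma>2$. This proves the proposition for $H\neq1/2$.

Let now $H=1/2$, and consider the arc $|\phi-\theta|\le\ell_0$. Since $\ell_0\le1/N$ and $L^2=o(N)$, it meets no $S_k$ with $k\in\mathcal K\setminus\{k_0\}$. If $k_0$ is not near, it does not meet $S_{k_0}$ either, because $|k_0|h\le C_1/N$. By (16), $|g|\le C(\ell_0^b+N^\varepsilon h^b)$ on this arc.

Here $b=2+s$, and $\tilde\tau$ is a multiple of $g''+g$. In particular $\|g''\|_s\le C$. A second difference of step $\ell_0$ gives $|g''(\theta)|\le C(\ell_0^s+N^\varepsilon h^s)$, and the same bound follows for $\tilde\tau(\theta)$. ∎

***Proof (Proposition 3)*** Write $\rho=C\rho_N(\theta)$ for the factor in Proposition 2. On pairs $(\tau,y)$, consider the norm $\rho(\|\tau\|_s+N|y|)$. The linear form $(\tau,\mathcal M\tau)\mapsto\tau(\theta)$ has norm at most $1$ on the graph of $\mathcal M$. By the Hahn–Banach theorem, there is $\lambda$ such that
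$$|\lambda|\le\rho N,\qquad|\tau(\theta)-\langle\lambda,\mathcal M\tau\rangle|\le\rho\|\tau\|_s\quad\text{for all }\tau.$$
Hence the minimum of (5) is at most $2\rho$.

*Bias.* The field $Y$ has density $f_N(w)=N^\sigma f(Nw)$. By (1),
$$|f_N(w)-\tau(\arg w)|w|^{-\sigma}|\le B|w|^{-\sigma-1}/N.$$
The mean of $\widehat{\mathcal M}_{\mathbf i,x}$ is the difference $\Delta^{\mathbf i}$, at $x$, of the semi-variogram of $Y$. So the entries of $\mathbb E\widehat{\mathcal M}-\mathcal M\tau$ are Fourier coefficients of functions on $[-\pi,\pi]^2$. These functions are the periodization of the above difference of densities, multiplied by trigonometric polynomials which are $O(|w|^4)$. They are bounded by $C|w|^{3-\sigma}/N$, and $3-\sigma>-1$. Parseval's identity gives
$$|\mathbb E\widehat{\mathcal M}-\mathcal M\tau|\le C/N.\tag{17}$$
Thus the bias of $\hat\tau(\theta)$ is at most $2\rho B+C|\lambda^*|/N\le C\rho$.

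*Variance.* On $[-\pi,\pi]^2$, the periodization of $f_N$ is at most $C|w|^{-\sigma}$, and $\sigma<4$. So second differences of $Y$ have bounded spectral densities, and their joint covariance matrix has bounded operator norm. The statistic $\langle\lambda^*,\widehat{\mathcal M}\rangle$ is a quadratic form in these differences. Its matrix has Hilbert–Schmidt norm at most $C|\lambda^*|/\sqrt n$. By the Gaussian variance formula, its variance is at most $C|\lambda^*|^2/N^2\le C\rho^2$. ∎

***Proof (Proposition 4)*** The constants in the preceding proofs are uniform for $H\in\mathcal H$, when $\rho_N$ is taken to be $N^\varepsilon h^s+A_N$.

For $j=1,2$, let $Q_j$ be the mean square of the horizontal second differences of step $j$ in the image. The bounds used for Proposition 3 show that $N^{2H}Q_j$ has mean $c_\tau j^{2H}+O(1/N)$, with $c_\tau\ge c>0$, and variance $O(N^{-2})$. Let $\tilde H$ be the point nearest to $\frac12\log_2(Q_2/Q_1)$ in a regular grid of $\mathcal H$ with mesh of order $1/N$.

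All moments are equivalent on the second Wiener chaos (Janson, 1997, Theorem 5.10). Hence $|\tilde H-H|\le N^{\varepsilon-1}$ outside an event of probability $O(1/N)$.

We use the estimator of Section 3.3 with index $\tilde H$, truncated to $[0,B]$. The exceptional event contributes $O(N^{-1/2})$ to the root mean square error, which is acceptable by (2).

There are $O(N^\varepsilon)$ grid values $H'$ within $N^{\varepsilon-1}$ of $H$. For each of them, $N^{H'}Z(\cdot/N)$ has density
$$|w|^{-2H'-2}\,(N|w|)^{2(H'-H)}\Big(\tau(\arg w)+O\big((1+N|w|)^{-1}\big)\Big).$$
Using $|e^x-1|\le|x|(e^x+1)$ and $N^{H'-H}\asymp1$, we see that (17) holds for the index $H'$ with $CN^{\varepsilon-1}\log N$ on the right. The variance bound is unchanged. The quantity $h^s+A_N$ for $H'$ is comparable to that for $H$, since only vectors with $|k|\le N$ matter. We sum the mean square errors over these values of $H'$, and rename $\varepsilon$. ∎

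***Proof (Proposition 5)*** We first build a bump of width $\ell\le1$ at an arbitrary direction $\phi_0$. Let $D=|\theta-\phi_0|$ and
$$u(\phi)=\ell^b\psi\big((\phi-\phi_0)/\ell\big),$$
where $\psi$ is a fixed smooth function supported in $[-1/2,1/2]$, with $\psi(0)=0$. We have $|\hat u(m)|\le C\ell^{b+1}(1+\ell|m|)^{-6}$. Hence $\sum_m(1+|m|)^b|\hat u(m)|\le C$, and $\|\mathcal Lu\|_s\le C$.

If $H\neq1/2$, take $\psi\ge0$ nonzero and supported in $[1/4,1/2]$. Reflect it, if needed, so that the bump and $\theta$ are on opposite sides of $\phi_0$. Lemma 1(iii) gives
$$|\mathcal Lu(\theta)|\ge c\,\ell^{b+1}(D+\ell)^{-\sigma}=c\,\ell^s(1+D/\ell)^{-\sigma}.\tag{18}$$
If $H=1/2$, take $\psi(t)=t^2$ on $[-1/4,1/4]$. Then (18) holds for $D\le\ell/4$.

For a small constant $c_1$, both $1$ and $1+c_1\mathcal Lu$ are admissible topothesies. By (3), their semi-variograms differ by $c_1|x|^{2H}u(\arg x^\perp)$.

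Now take $\phi_0=\arg k$ and $\ell=1/(N|k|)$. Every lag $x$ of the grid has $|x|\le\sqrt2N$. Either $x^\perp$ is parallel to $k$, or
$$|\sin(\arg x^\perp-\arg k)|\ge\frac1{|x||k|}>\frac\ell2.$$
In both cases $u(\arg x^\perp)=0$, so the two images have the same law. Since $D/\ell\le\frac\pi2N\delta_k(\theta)$, the result follows from (18). ∎

***Proof (Proposition 6)*** Let $I=\{\phi:|\phi-\theta|\le h/2\}$. Suppose that $I$ contains $\arg k$ for some $k$ with $|k|\le L/4$. Then $\delta_k(\theta)\le1/(8N)$ and $(N|k|)^{-s}\ge h^s$, so Proposition 5 suffices.

Suppose it does not. Distinct directions of lattice vectors of length at most $R$ are $R^{-2}$-separated, so $I$ contains at most $1+hR^2$ of them. A primitive vector with length in $(R/2,R]$ has at most $CN/R$ multiples among the lags. Summing over dyadic $R$ between $L/4$ and $4N$, we find that the number of lags with $\arg x^\perp\in I$ is at most
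$$C(N/L+N^2h)\le CN^2h.$$
Take the above bump with $\phi_0=\theta$ and $\ell=h$. The topothesies $1$ and $1+c_1\mathcal Lu$ differ at $\theta$ by at least $c\,c_1h^s$. The difference $\dot V$ of their semi-variograms satisfies
$$\sum_{\text{lags }x}\dot V(x)^2\le Cc_1^2N^{4H}h^{2b}N^2h=Cc_1^2N^{-2},$$
by (2).

Since $Y[0]=0$, the image is equivalent to its contrasts $\sum_m\lambda_mY[m]$, with $\sum_m\lambda_m=0$. When $\tau=1$, such a contrast has variance
$$\int_{\mathbb R^2}\Big|\sum_m\lambda_me^{i\langle m,w\rangle}\Big|^2|w|^{-\sigma}dw\ge c|\lambda|^2.$$
In an orthonormal basis of contrasts, the covariance matrix $\Sigma$ is therefore at least $c$ times the identity. Its perturbation $\dot\Sigma$ is a compression of the matrix $(-\dot V(m-m'))_{m,m'}$. Hence
$$\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_{\rm HS}^2\le CN^2\sum_x\dot V(x)^2\le Cc_1^2 .$$
For small $c_1$, the Kullback–Leibler divergence between the two Gaussian laws is at most $1$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives the result. ∎

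***Proof (Corollary 1)*** For every $H$, Theorem 1 implies
$$c\,(h^s+A_N^{1/8})\le R_N\le C\,(N^\varepsilon h^s+A_N),$$
and $A_N\le N^{-s}$. If $\delta_k(\theta)=0$, then $A_N^{1/8}(\theta)\ge(N|k|)^{-s}$. Taking $\varepsilon<s\nu$ settles the rational case.

Let the slope be irrational. If $\mu'>\mu$ and $\xi=1/(\mu'-1)$, then $|k|\ge c\,\delta_k(\theta)^{-\xi}$ for all $k$, with $c$ depending here on $\theta$ and $\mu'$. Since $s\xi\le\sigma$,
$$A_N(\theta)\le CN^{-s}\sup_{\delta>0}\frac{\delta^{s\xi}}{(1+N\delta)^\sigma}\le CN^{-s(1+\xi)}.$$
If $1<\mu'<\mu$, infinitely many $k$ satisfy $\delta_k(\theta)\le|k|^{1-\mu'}$. For $N=\lfloor|k|^{\mu'-1}/8\rfloor$, we then get
$$A_N^{1/8}(\theta)\ge(N|k|)^{-s}\ge cN^{-s(1+1/(\mu'-1))}.$$
These two estimates give the lower limit. When $\mu=\infty$, the first is replaced by $A_N\le N^{-s}$.

By Dirichlet's theorem, infinitely many primitive vectors $k'$ satisfy $\delta_{k'}(\theta)\le2/|k'|$. For each, take the largest $N$ with $L\le|k'|/4$. By (6), $\delta_k(\theta)\ge c/L$ whenever $|k|\le L$. Thus
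$$A_N(\theta)\le h^s+CN^{-s}(L/N)^\sigma\le Ch^s$$
along this sequence. This gives the upper limit. ∎

***Proof (Corollary 2)*** Divide the directions into equal arcs of length comparable to $h$. On each arc, use the estimator associated with its centre. This adds an error of at most $Ch^s$. We have
$$A_N^2\le h^{2s}+\sum_{0<|k|\le L}(N|k|)^{-2s}(1+N\delta_k)^{-2\sigma}.$$
Each term of the sum varies by a bounded factor on each arc, since $N|k|h\le1$. Its integral is at most $C(N|k|)^{-2s-1}$. The sum of these integrals is at most $CN^{-1-2s}L^{1-2s}\le Ch^{2s}$. We conclude with Proposition 3. ∎

***Proof (Theorem 2)*** Permuting the coordinates, assume that $|\theta_d|\le1/\sqrt2$. Let $\eta=1/(4\sqrt d\,N)$. Since $d\ge3$, the unit sphere of $\theta^\perp$ is connected. On it, the last coordinate takes all values in $[-1/\sqrt2,1/\sqrt2]$. Choose a unit vector $e\perp\theta$ with $e_d=2\eta$.

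Write $x=ye+z$ and $w=te+\zeta$, with $z,\zeta\in e^\perp$. If $y\ne0$, $|z|\le\eta|y|$ and $|x|\le\sqrt dN$, then
$$0<\eta|y|\le|x_d|\le3\eta|y|<1.$$
So the cone $\{|z|\le\eta|y|\}$ contains no nonzero lag of the grid.

Let $\psi_1$ be a nonzero smooth radial real function on $e^\perp$, supported in the ball of radius $1/2$. Set $\psi=(-\Delta)^n(\psi_1*\psi_1)$, where $\Delta$ is here the Laplacian and $2n\ge d+4$. Then $\hat\psi(\zeta)=p(|\zeta|)$, where $p\ge0$ is an even Schwartz function and $p(y)=O(y^{2n})$ at the origin. Define
$$\Psi(r)=\int_{\mathbb R}|y|^{2H+d-1}p(y)\cos(yr)\,dy,\qquad\dot f(w)=\eta^s|\zeta|^{-2H-d}\,\Psi\Big(\frac t{\eta|\zeta|}\Big),$$
with $\dot f=0$ when $\zeta=0$.

Integration by parts gives $|\Psi(r)|+|\Psi'(r)|\le C(1+|r|)^{-2n}$. The function $\dot f$ is even and homogeneous of degree $-2H-d$. On the unit sphere, it is bounded by $C\eta^s$ and has Lipschitz constant at most $C\eta^{s-1}$. Near $\zeta=0$, this uses the decay of $\Psi$ and $\Psi'$. Its Hölder norm of order $s$ is therefore bounded. Moreover, $\dot f(\theta)=\eta^s\Psi(0)$, and $\Psi(0)>0$.

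By Fourier inversion, $\int\Psi(r)\cos(yr)\,dr=2\pi|y|^{2H+d-1}p(y)$. In particular $\int\Psi=0$. Integrating first in $t$ and then in $\zeta$, we obtain, for $y\ne0$,
$$\int(1-\cos\langle x,w\rangle)\dot f(w)\,dw=-(2\pi)^d\,\eta^{s+2H+1}|y|^{2H}\psi\Big(\frac z{\eta y}\Big).$$
The integral is $0$ for $y=0$. It thus vanishes outside the cone, hence at every lag of the grid. For a small constant $c_1$, the densities $|w|^{-2H-d}$ and $|w|^{-2H-d}+c_1\dot f(w)$ define the required fields.
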